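# Momentum Optimization on Lie Groups without a Bi-invariant Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated rates for momentum optimizers on Lie groups are known when the metric is bi-invariant. This excludes most noncompact groups and, on a compact simple group, every nontrivial preconditioner. This article asks what remains of acceleration on an arbitrary Lie group with an arbitrary inner product. The potential is assumed $L$-smooth and $\mu$-strongly convex along one-parameter subgroups inside a potential well, and $\kappa=L/\mu$. For the standard momentum dynamics, the answer is the exponent $3/4$. With friction of order $(\mu L)^{1/4}$, an explicit discretization halves the energy in $\tilde O(\kappa^{3/4})$ steps, with constants independent of the group, the metric and the dimension. No constant friction gives a better exponent, even on compact groups, and the usual friction $2\sqrt\mu$ can give no acceleration at all. On simply connected 2-step nilpotent groups, where the same lower bound holds, keeping exactly half of the Coriolis term restores the optimal $\sqrt\kappa$.

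## 1 Introduction

In Euclidean space, momentum lowers the cost of smooth strongly convex minimization from $\kappa$ to $\sqrt\kappa$ gradient evaluations per digit of accuracy [17]. It combines freely with preconditioning, because a change of inner product is only a change of variables.

On a Lie group, the momentum can be kept in the Lie algebra by left trivialization [19]. Kong and Tao [14] quantified the convergence of the resulting optimizers. They take the group to be compact and select an inner product for which $\operatorname{ad}$ is skew-adjoint. This removes the Coriolis term $\operatorname{ad}^*_\xi\xi$ from the dynamics.

The choice is restrictive. On a compact simple group it fixes the inner product up to scale. In the eigen decomposition problem on $\mathsf{SO}(n)$, for example, it forbids giving different weights to different rotation planes. On $\mathsf{GL}(n)$ or $\mathsf{SE}(n)$, no such inner product exists. Yet the dynamics in [14], and the definitions of smoothness and convexity there, make sense without it. So is bi-invariance a convenience of the proof, or does acceleration depend on it?

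This work answers the question with the following contributions:

- Prove that momentum accelerates on every Lie group and for every inner product, with exponent $3/4$ and no geometric constants.
- Show that $3/4$ is the exact exponent of these dynamics, in continuous and in discrete time.
- Propose an optimizer with half of the Coriolis term, which attains the Euclidean complexity on simply connected 2-step nilpotent groups.

### 1.1 Related work

The dynamics studied here is due to Tao and Ohsawa [19]. Other momentum methods on Lie groups appear in [6, 15], and Lie algebra momentum is used for variational learning in [13]. The closest work is [14], whose rates require bi-invariance. For a general inner product, the only group-independent bound we know is the $O(\kappa\log\frac1\varepsilon)$ of gradient descent.

Riemannian acceleration [1, 2, 12, 16, 21, 22] assumes convexity along Riemannian geodesics, and its guarantees depend on curvature bounds and on the size of the domain. Some such dependence is necessary: on large domains of hyperbolic space, deterministic methods need $\tilde\Omega(\kappa)$ queries [7]. Curvature-free rates are available on Hadamard manifolds under horospherical convexity [8]. These hypotheses differ from ours (Rmk. 1).

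Several ingredients of our proofs are borrowed. Conservation of spatial momentum for left-invariant metrics is classical [3]. Measuring group elements by their action on a bump function is Gleason's idea [9], and the resolvent step in Appendix A follows Kato [11]. Our lower bound prescribes a trajectory and then interpolates a potential, as is done for Euclidean heavy-ball in [10]. The factor $1/2$ in Sec. 6 is that of the torsion-free connection of Cartan and Schouten [5].

### 1.2 Main results

We minimize $U:\mathsf G\to\mathbb R$ inside a potential well. Throughout, $\nabla U(g)\in\mathfrak g$ is the left-trivialized gradient, $e^v$ is the group exponential, and $\ell:=1+\log\sqrt\kappa$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Algorithm 1 (Momentum optimizers for a general inner product).** Given a step size $h$ and a friction $\gamma$, set $\beta=1-\gamma h$ and iterate one of the following.

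*Split Lie NAG:*
$$\hat g_k=g_ke^{h\beta\xi_k},\qquad \xi_{k+1}=\beta\xi_k-h\nabla U(\hat g_k),\qquad g_{k+1}=\hat g_ke^{-h^2\nabla U(\hat g_k)}.\tag{1}$$

*Half-Coriolis NAG:*
$$\begin{aligned}G_k&=(I-h\beta\operatorname{ad}^*_{\xi_k})\nabla U(g_ke^{2h\beta\xi_k}),& q_k&=\beta\xi_k-hG_k,\\ \xi_{k+1}&=q_k+\tfrac h2\operatorname{ad}^*_{\xi_{k+1}}q_k,& g_{k+1}&=g_ke^{h\xi_{k+1}}.\end{aligned}\tag{2}$$

On every Lie group, scheme (1) reaches relative accuracy $\varepsilon$ in
$$O\big(\kappa^{3/4}\ell^{3/2}+\sqrt\kappa\,\log\tfrac1\varepsilon\big)$$
iterations (Cor. 9). Table 1 summarizes the other results.

| | Continuous dynamics | Split Lie NAG | Half-Coriolis NAG |
|---|---|---|---|
| Scheme | Eq. (3), $\alpha=1$ | Eq. (1) | Eq. (2) |
| Groups | all | all | simply connected, 2-step nilpotent |
| Friction | $(\mu L)^{1/4}$ | $\sqrt\ell\,(\mu L)^{1/4}$ | $\sqrt\mu$ |
| Upper bound | $C\kappa^{3/4}$ | $C\kappa^{3/4}\sqrt\ell$ | $C\sqrt\kappa$ |
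| Lower bound, any constant $\gamma$ | $c\kappa^{3/4}$ | $c\kappa^{3/4}$ | |
| Lower bound, $\gamma=2\sqrt\mu$ | $c\kappa$ | $c\kappa$ | |
| Main theorems | Thm. 5, 10 | Thm. 8, 10 | Thm. 12 |

*Table 1: Worst-case cost of halving the energy. Continuous time is measured in units of $1/\sqrt L$.*

**Remark 1 (Which convexity).** Without bi-invariance, one-parameter subgroups are generally not Riemannian geodesics. We read the strong convexity inequality of [14, Def. 5] with the group logarithm, so convexity is imposed along the curves that the optimizers follow. Hyperbolic space is a Lie group with a left-invariant metric, so the Riemannian reading would run into the obstruction of [7].

## 2 Preliminaries and setup

### 2.1 Lie group and inner product

Let $\mathsf G$ be a real finite-dimensional Lie group. Let $\langle\cdot,\cdot\rangle$ be any inner product on its Lie algebra $\mathfrak g$, with norm $|\cdot|$. A curve $g(t)$ has trivialized velocity $\xi=g^{-1}\dot g$ and length $\int|\xi|$. We set
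$$\langle\nabla U(g),v\rangle=\tfrac{d}{dt}U(ge^{tv})\big|_{t=0},\qquad \langle\operatorname{ad}^*_v\xi,\eta\rangle=\langle\xi,[v,\eta]\rangle .$$
A **segment** is a curve $t\mapsto ge^{tv}$ on an interval. Both left and right translates of segments are segments, since $ge^{tv}w=gw\,e^{t\operatorname{Ad}_{w^{-1}}v}$.

### 2.2 Optimization dynamics

We consider
$$\dot g=g\xi,\qquad \dot\xi=-\gamma\xi+\alpha\operatorname{ad}^*_\xi\xi-\nabla U(g).\tag{3}$$
The dynamics of [14, 19] is the case $\alpha=1$. For a bi-invariant metric, all values of $\alpha$ give the same equation. In general $\langle\operatorname{ad}^*_\xi\xi,\xi\rangle=0$, so for every $\alpha$ the energy
$$E(g,\xi):=U(g)+\tfrac12|\xi|^2$$
satisfies $\dot E=-\gamma|\xi|^2$.

### 2.3 Assumption on the potential

**Assumption 2.** The function $U\in\mathcal C^1(\mathsf G)$ has a critical point $g_*$, with $U(g_*)=0$. For some finite $u>0$, let $S$ be the connected component of $\{U<u\}$ containing $g_*$. Along every segment in $S$, in the sense of distributions,
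$$\mu|v|^2\le\tfrac{d^2}{dt^2}U(ge^{tv})\le L|v|^2,\qquad\text{where }0<\mu\le L .$$

These inequalities follow from [14, Def. 4 and 5], read as in Rmk. 1. We write $S_b=S\cap\{U\le b\}$. Since $U=u$ on $\partial S$, a curve cannot leave $S$ while $U<u$. An initial state is **admissible** if $g_0\in S$ and $E_0:=E(g_0,\xi_0)<u/4$.

Nothing is assumed about curvature, diameter or the existence of a logarithm. The last of these is automatic.

**Lemma 3 (Logarithm on the well).** Every $g\in S$ equals $g_*e^{X(g)}$ for a unique $X(g)$ whose segment from $g_*$ lies in $S$. The map $X$ is smooth, and on $S$
$$\tfrac\mu2|X|^2\le U\le\langle\nabla U,X\rangle,\qquad |\nabla U|^2\le2LU .$$
In particular, $\sqrt U$ is $\sqrt{L/2}$-Lipschitz along curves in $S$.

All proofs are in the appendices.

## 3 Convergence of the dynamics in continuous time

The Lyapunov function of [14] pairs $\xi$ with $X(g)$ and uses $\langle dX(\xi),\xi\rangle\le|\xi|^2$. That inequality fails for a general inner product. We instead keep one segment from $g_*$ and translate it on the right as the trajectory moves.

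**Lemma 4 (Translated segments).** Let $0<E<u/4$, $g_0\in S_E$ and $r=\sqrt{2E/L}$. Let $w$ be the endpoint of a curve of length at most $r$ from the identity, and put $Z(w)=\operatorname{Ad}_{w^{-1}}X(g_0)$. Then
$$|Z(w)|\le\sqrt{32E/\mu}.$$
If the length is at most $r/2$, then also
$$\langle\nabla U(g_0w),Z(w)\rangle\ge U(g_0w)-E/4 .$$

Along a trajectory we have $\dot Z=-[\xi,Z]$. In the derivative of $\langle\xi,Z\rangle$, this term is cancelled exactly by the Coriolis term, which leads to the following rate.

**Theorem 5 (Convergence rate of the ODE).** Under Assumption 2, every solution of (3) with $\alpha=1$, $\gamma>0$ and an admissible initial state satisfies
$$E(t)\le2E_0\exp\Big(-c\min\Big\{\frac{\gamma}{\sqrt\kappa},\frac\mu\gamma\Big\}t\Big).$$

The Euclidean rate is of order $\min\{\gamma,\mu/\gamma\}$. The extra factor $\sqrt\kappa$ moves the best friction from $\sqrt\mu$ to $(\mu L)^{1/4}$.

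## 4 Convergence of Split Lie NAG in discrete time

On an abelian group, the points $\hat g_k$ of scheme (1) obey the NAG-SC recursion of [14]. On other groups the two schemes differ, because (1) uses separate exponentials for the momentum step and the gradient step, following the look-ahead form of Nesterov's method [18]. This makes the unmodified energy $E_k=E(g_k,\xi_k)$ monotone at the full step size.

**Theorem 6 (Monotonicity of the energy).** Under Assumption 2, run (1) from an admissible state with $h=1/\sqrt L$ and $0<\gamma h\le1$. Then both segments of step $k$ lie in $S_{2E_k}$, we have $U(g_{k+1})\le U(\hat g_k)$, and
$$E_{k+1}\le E_k-\tfrac{\gamma h}2|\xi_k|^2 .$$

Scheme (1) has no Coriolis term, so $[\xi,Z]$ must now be estimated. We have made no assumption on the bracket, but the existence of the well already bounds it.

**Theorem 7 (The well bounds the bracket).** Under Assumption 2, let $0<E<u/4$. There is a norm $N$ on $\mathfrak g$ such that, for all $v,\eta\in\mathfrak g$,
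$$N(\eta)\le|\eta|\le C\kappa N(\eta),\qquad N([v,\eta])\le C\ell\sqrt{L/E}\,|v|\,N(\eta).\tag{4}$$
Moreover, in Lemma 4 with length at most $r/2$,
$$|[v,Z(w)]|\le C\ell\sqrt\kappa\,|v|.\tag{5}$$

With (5), the continuous-time rate carries over up to a logarithm.

**Theorem 8 (Convergence rate of Split Lie NAG).** In the setting of Thm. 6,
$$E_k\le2E_0\exp\Big(-c\min\Big\{\frac{\gamma}{\ell\sqrt\kappa},\frac\mu\gamma\Big\}hk\Big).$$

Once the energy has dropped by a power of $\kappa$, Eq. (4) makes the group nearly Euclidean on the remaining region, and the friction can be lowered.

**Corollary 9.** In the same setting, use $\gamma=\sqrt\ell\,(\mu L)^{1/4}$ for $\lceil C\kappa^{3/4}\ell^{3/2}\rceil$ steps and $\gamma=\sqrt\mu$ afterwards. For $0<\varepsilon<1$, we have $U(g_k)\le\varepsilon E_0$ after $\lceil C\sqrt\kappa\log(2/\varepsilon)\rceil$ further steps.

## 5 Sharpness of the exponent 3/4

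Suppose $\mathfrak g$ is 2-step nilpotent, meaning $[\mathfrak g,[\mathfrak g,\mathfrak g]]=0$. Then $\dot X=\xi+\frac12[X,\xi]$, and (3) gives
$$\tfrac d{dt}\langle\xi,X\rangle=|\xi|^2-\gamma\langle\xi,X\rangle-\langle\nabla U,X\rangle+(\tfrac12-\alpha)\langle\xi,[X,\xi]\rangle.\tag{6}$$
The last term can be as large as $\sqrt\kappa|\xi|^2$. An oscillation carrying a fraction $1/\sqrt\kappa$ of the energy can therefore balance the gradient, while friction drains only that fraction. We construct a potential that sustains such an oscillation.

**Theorem 10 (Lower bound).** Let $\kappa=L/\mu\ge C$ and $\gamma>0$. In each case below, there are a group, an inner product, a potential satisfying Assumption 2, and an admissible initial state with $E_0>0$, such that:

1. For the ODE (3) with $\alpha=1$ or $\alpha=0$,
$$U(g(t))\ge E_0/2\quad\text{whenever}\quad t\le c\max\{\sqrt\kappa/\gamma,\ \gamma/\mu\}.$$
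2. For scheme (1) with $h=1/\sqrt L$ and $\gamma h\le1$,
$$U(g_k)\ge E_0/2\quad\text{whenever}\quad kh\le c\max\{\sqrt\kappa/(\gamma+\sqrt\mu),\ \gamma/\mu\}.$$

The group can be chosen compact. It can also be chosen simply connected and 2-step nilpotent.

Thus Thm. 5 is sharp up to constants for every friction. In particular, the Euclidean-order rate that [14] proves for the ODE does depend on bi-invariance, even among compact groups.

**Remark 11 (Scope).** The dimension in Thm. 10 grows with the time horizon. The initial momentum may be nonzero, though it carries only $O(E_0/\sqrt\kappa)$ of the energy. The theorem concerns the stated methods with constant friction, and it is not an oracle lower bound. We do not know whether some other method attains $\tilde O(\sqrt\kappa)$ on all Lie groups.

## 6 Convergence of Half-Coriolis NAG in discrete time

At $\alpha=1/2$, Eq. (6) becomes the Euclidean identity. Scheme (2) is designed to keep this cancellation. Its equation for $\xi_{k+1}$ is linear and uniquely solvable, because $\xi\mapsto\operatorname{ad}^*_\xi q$ is skew-adjoint.

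**Theorem 12 (Convergence rate of Half-Coriolis NAG).** Let $\mathsf G$ be simply connected and 2-step nilpotent, with any inner product. Under Assumption 2, run (2) from an admissible state with $h=1/(8\sqrt L)$ and $\gamma=\sqrt\mu$. Then
$$E_k\le2E_0\exp(-ck/\sqrt\kappa).$$

This order is optimal already on $\mathbb R^n$ [17].

## A Properties of potential wells on Lie groups

**Proof of Lemma 3.** Let $\Omega=\{X:g_*e^{tX}\in S\text{ for }0\le t\le1\}$. This set is open and star-shaped. For $X\in\Omega$, the potential increases along the segment, and $U(g_*e^X)\ge\frac\mu2|X|^2$. Hence $\{X\in\Omega:U(g_*e^X)\le b\}$ is compact for every $b<u$. So $X\mapsto g_*e^X$ is a proper map from $\Omega$ to $S$.

Suppose its differential is singular at $X$. Then $\operatorname{ad}_X$ has an eigenvalue $2\pi ij$ with $j$ a positive integer. Replacing $X$ by $X/j$, we find a real $\eta\ne0$ with $\operatorname{Ad}_{e^{X/2}}\eta=-\eta$. The vectors $X_s=\operatorname{Ad}_{e^{s\eta}}X$ satisfy $e^{X_s}=e^X$. By the compactness above, the set of $s$ with $X_s\in\Omega$ is closed as well as open, so it is $\mathbb R$. The entire line
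$$s\mapsto g_*e^{X_s/2}=g_*e^{X/2}e^{-2s\eta}$$
then lies in $S$. This is impossible, since $U$ would be strongly convex and bounded above on it.

The map is therefore a covering of $S$. Its fibre over $g_*$ is $\{0\}$, so it is a diffeomorphism. Convexity gives $U\le\langle\nabla U,X\rangle$. Finally, $U$ decreases along $ge^{-t\nabla U(g)}$ for $0\le t\le1/L$, so this segment stays in $S$. Its endpoint gives $0\le U(g)-|\nabla U(g)|^2/(2L)$. ∎

**Proof of Lemma 4.** Write $X=X(g_0)$ and $Z=Z(w)$. The segment $g_*e^{tX}$, $0\le t\le1$, lies in $S_E$. By the Lipschitz bound on $\sqrt U$, its translate $g_*e^{tX}w=g_*we^{tZ}$ lies in $S_{4E}$. Strong convexity at the midpoint gives $0\le4E-\mu|Z|^2/8$. Convexity at the endpoint gives
$$\langle\nabla U(g_0w),Z\rangle\ge U(g_0w)-U(g_*w).$$
If the length is at most $r/2$, then $U(g_*w)\le\frac L2(r/2)^2=E/4$. ∎

**Proof of Thm. 7.** The statement is invariant under rescaling $U$ and the inner product, so assume $E=1$ and $L=1/8$. Then $|\nabla U|\le1$ on $S_4$. For $0\le b\le4$, put
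$$\|v\|_b=\max_{S_b}|\langle\nabla U,v\rangle|\le|v| .$$
This is a norm when $b>0$. The ray $g_*e^{tv}$ reaches the level $U=1$ at a time $t\le4\sqrt\kappa/|v|$, with slope at least $1/t$. Thus $\|v\|_1\ge|v|/(4\sqrt\kappa)$.

Set $\lambda=9+\ell$ and $\delta=1/\lambda\le1/10$, and define
$$N(v)=\max_{g\in S_4}e^{-\lambda U(g)}|\langle\nabla U(g),v\rangle| .$$
Then $e^{-\lambda}|v|/(4\sqrt\kappa)\le N(v)\le|v|$. Since $e^\lambda=e^{10}\sqrt\kappa$, this proves the first part of (4). It also gives $N(v)>e^{-2\lambda}|v|$ for $v\neq0$, so the maximum is attained in $S_2$. Note further that $\|v\|_b\le e^{\lambda b}N(v)$.

We repeatedly use the following fact, which holds by integrating up to the first exit from $S_{b+\delta}$:
$$g\in S_b,\quad\|v\|_{b+\delta}\le\delta,\quad|t|\le1\quad\Longrightarrow\quad ge^{tv}\in S\ \text{ and }\ U(ge^{tv})\le U(g)+\delta.\tag{7}$$

*Step 1: conjugation is bounded.* We claim that, for $b+3\delta\le4$,
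$$\|a\|_{b+3\delta}\le\delta\quad\Longrightarrow\quad\|\operatorname{Ad}_{e^a}v\|_b\le3\|v\|_{b+3\delta}.\tag{8}$$
Scale $v$ so that $\|v\|_{b+3\delta}=\delta$, and let $g\in S_b$. Three uses of (7) show that the segment $ge^ae^{tv}e^{-a}$, $|t|\le1$, lies in $S$ and has $U\le U(g)+3\delta$. By convexity, the slope at $t=0$ is at most $3\delta$ in absolute value. This proves (8).

Applying (8) at the level of a maximizer for $N(\operatorname{Ad}_{e^a}v)$ gives
$$N(\operatorname{Ad}_{e^a}v)\le3e^3N(v)\qquad\text{for }|a|\le\delta.\tag{9}$$

*Step 2: no vector is nearly reversed.* Let $\sigma=e^{-4}\delta/2$. We claim that
$$N(\eta)\le CN(\eta+\operatorname{Ad}_{e^a}\eta)\qquad\text{for }|a|\le\sigma.\tag{10}$$
Let $g$ be a maximizer for $N(\eta)$, and put $b=U(g)\le2$. Scale $\eta$ so that $\langle\nabla U(g),\eta\rangle=1$. Then $\|\eta\|_{b+4\delta}\le e^4$.

Put $r_\pm=\eta+\operatorname{Ad}_{e^{\pm a}}\eta$, and suppose that $N(r_\pm)\le e^{-4}N(\eta)/6$ for both signs. Then $\|r_\pm\|_{b+4\delta}\le1/6$. The curve
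$$s\mapsto ge^{s\eta}e^{s(r_\pm-\eta)},\qquad0\le s\le\sigma,$$
has trivialized velocity $\operatorname{Ad}_{e^{s(\eta-r_\pm)}}r_\pm$. Since $\|s(\eta-r_\pm)\|_{b+4\delta}\le\delta$, Eq. (8) bounds this velocity by $1/2$ in the norm $\|\cdot\|_{b+\delta}$. So the curve ends at a point with $U\le b+\sigma/2$.

Now consider the segment $t\mapsto ge^{\sigma\eta}e^{ta}e^{\sigma\eta}$, $|t|\le1$, which lies in $S$ by (7). Its endpoints are $ge^{\sigma\eta}e^{\sigma(r_\pm-\eta)}e^{\pm a}$, where $U\le b+3\sigma/2$. Its midpoint is $ge^{2\sigma\eta}$, where $U\ge b+2\sigma$ by convexity along $ge^{s\eta}$. This contradicts convexity along the segment.

Hence one of $N(r_\pm)$ exceeds $e^{-4}N(\eta)/6$. Since $r_-=\operatorname{Ad}_{e^{-a}}r_+$, Eq. (9) gives (10).

*Step 3: the generator is bounded.* Let $A=\operatorname{ad}_a$ with $|a|=\sigma$. Complexify $N$ by $v\mapsto\max_\vartheta N(\operatorname{Re}e^{i\vartheta}v)$, and use the corresponding operator norm. By (9) and (10), there is an absolute $M\geq1$ with
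$$\|e^{tA}\|\le M,\qquad\|(I+e^{tA})^{-1}\|\le M\qquad\text{for }|t|\le1 .$$
Thus $\|e^{tA}\|\le M^{1+|t|}$ for all real $t$. With $d=1+\log M$, the Laplace transform gives $\|(z-A)^{-1}\|\le M$ whenever $|\operatorname{Re}z|\ge d$.

For real $\omega$ with $|\omega|\ge\pi$, and $t=\pi/|\omega|$, we have
$$(i\omega-A)\int_0^te^{s(A-i\omega)}\,ds=I+e^{tA}.$$
Hence $\|(i\omega-A)^{-1}\|\le\pi M^2/|\omega|$. A Neumann series then gives $\|(z-A)^{-1}\|\le1$ when $|\operatorname{Re}z|\le d$ and $|\operatorname{Im}z|\ge2\pi M^2d$.

So the spectrum of $A$ lies inside a fixed rectangle, and the resolvent is at most $M$ on its boundary. The formula $A=\frac1{2\pi i}\oint z(z-A)^{-1}dz$ gives $\|A\|\le C$. As $1/\sigma\le C\ell$, this completes (4).

*Step 4: proof of (5).* By linearity, take $|v|=r/2$. The function
$$f(s)=e^{-s\operatorname{ad}_v}Z(w)=Z(we^{sv})$$
is bounded by $R=\sqrt{32E/\mu}$ on $[-1,1]$, by Lemma 4. By (4), its $j$-th Taylor coefficient is at most $C\kappa(C\ell)^jR/j!$. So its Taylor polynomial $P$ of some degree $1\le k\le C'\ell$ is within $R$ of $f$ on $[-1,1]$.

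Bernstein's inequality states that $|P'(0)|\le k\max_{[-1,1]}|P|$. It applies to vector-valued polynomials by duality. Therefore $|[v,Z(w)]|\le2kR=16k\sqrt\kappa\,|v|$. ∎

## B More details about the continuous dynamics

**Proof of Thm. 5.** The energy decreases, so the trajectory stays in $S_{E_0}$. Put $\tau=(\mu L)^{-1/4}$ and consider any time window of length $\tau$, shifted to $[0,\tau]$. Write $E=E(0)$ and $K=\tau^{-1}\int_0^\tau|\xi|^2$, so that $E(\tau)=E-\gamma\tau K$. Suppose $E(\tau)\ge E/2>0$. We claim that
$$K\ge cE\min\{\kappa^{-1/2},\mu/\gamma^2\}.\tag{11}$$

The trajectory has length at most $\tau\sqrt K$ on the window. If that length exceeds $r/2$, then $K\ge E/(2L\tau^2)=E/(2\sqrt\kappa)$.

Otherwise Lemma 4 applies to $Z(t)=Z(g(0)^{-1}g(t))$. Since $\dot Z=-[\xi,Z]$,
$$\tfrac d{dt}\langle\xi,Z\rangle=-\gamma\langle\xi,Z\rangle-\langle\nabla U,Z\rangle,\qquad\langle\nabla U,Z\rangle\ge\tfrac E4-\tfrac12|\xi|^2 .$$
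Multiply by $\phi(t)=\min\{t,\tau-t\}/\tau$ and integrate by parts:
$$\tau\Big(\frac E{16}-\frac K4\Big)\le\int_0^\tau(\dot\phi-\gamma\phi)\langle\xi,Z\rangle\,dt\le(1+\gamma\tau)\sqrt{32KE/\mu}.$$
As $\mu\tau^2=\kappa^{-1/2}$, this proves (11).

Let $\rho=\min\{\gamma/\sqrt\kappa,\mu/\gamma\}$. Every window multiplies the energy by at most $\max\{\frac12,1-c\tau\rho\}$. Since $\tau\rho\le1$, iterating proves the theorem. ∎

## C More details about Split Lie NAG

In this section $G_k=\nabla U(\hat g_k)$.

**Proof of Thm. 6.** Argue by induction on $k$. On the first segment, Lemma 3 gives $\sqrt U\le\sqrt{U(g_k)}+|\xi_k|/\sqrt2\le\sqrt{2E_k}$. On the second segment, $U$ decreases. Convexity, smoothness and the momentum update give
$$\begin{aligned}U(\hat g_k)&\le U(g_k)+h\beta\langle G_k,\xi_k\rangle,\\ U(g_{k+1})&\le U(\hat g_k)-\tfrac{h^2}2|G_k|^2,\\ \tfrac12|\xi_{k+1}|^2&=\tfrac{\beta^2}2|\xi_k|^2-h\beta\langle G_k,\xi_k\rangle+\tfrac{h^2}2|G_k|^2.\end{aligned}$$
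Add these and use $1-\beta^2\ge\gamma h$. ∎

**Proof of Thm. 8.** Fix an even $m\ge2$ and a window of $m+1$ steps, shifted to start at $0$. Let $E>0$ be its initial energy, and put $\tau=mh$ and $K=\frac1m\sum_{k=0}^m|\xi_k|^2$. By Thm. 6, $E_{m+1}\le E-\gamma\tau K/2$.

The path from $\hat g_{k-1}$ through $g_k$ to $\hat g_k$ has length at most $l_k=h(2|\xi_k|+|\xi_{k-1}|)$. The whole path from $g_0$ to $\hat g_m$ has length at most $3h\sum_{k=0}^m|\xi_k|\le4\tau\sqrt K$.

Assume $E_{m+1}\ge E/2$. Suppose that vectors $Z_0,\dots,Z_m$ and a number $\Lambda\ge1$ satisfy
$$|Z_k|\le\sqrt{32E/\mu},\qquad\langle G_k,Z_k\rangle\ge U(\hat g_k)-\tfrac E4,\qquad|Z_k-Z_{k-1}|\le\Lambda l_k.\tag{12}$$
Since $U(\hat g_k)\ge U(g_{k+1})$, we have $\langle G_k,Z_k\rangle\ge\frac E4-\frac12|\xi_{k+1}|^2$. Put $\phi_k=\min\{k,m-k\}/m$. Using $hG_k=\beta\xi_k-\xi_{k+1}$ and summing by parts,
$$\begin{aligned}\tau\Big(\frac E{16}-\frac K4\Big)&\le\sum_{k=1}^{m-1}h\phi_k\langle G_k,Z_k\rangle=\sum_{k=1}^m\langle\xi_k,\beta\phi_kZ_k-\phi_{k-1}Z_{k-1}\rangle\\&\le(1+\gamma\tau)\sqrt{32KE/\mu}+3\Lambda\tau K .\end{aligned}$$
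Consequently,
$$K\ge cE\min\{1/\Lambda,\ \mu\tau^2,\ \mu/\gamma^2\}.\tag{13}$$

Now take $m=2\lceil\kappa^{1/4}\rceil$. If the path is longer than $r/2$, then $K\ge E/(32m^2)\ge cE/\sqrt\kappa$. Otherwise $Z_k=Z(g_0^{-1}\hat g_k)$ satisfies (12) with $\Lambda=C\ell\sqrt\kappa$, by Lemma 4 and by integrating (5) along the path.

With $\rho=\min\{\gamma/(\ell\sqrt\kappa),\mu/\gamma\}$, every window therefore multiplies the energy by at most $\max\{\frac12,1-c\tau\rho\}$. Since $\tau\rho\le C$, iterating proves the theorem. ∎

**Proof of Cor. 9.** The first friction satisfies $\gamma h\le1$, because $\ell\le\sqrt\kappa$. By Thm. 8, the first phase brings the energy down to $E\le c'E_0/\kappa^4$, for any prescribed absolute $c'$.

The later path lies in $S_{2E}$, where $|X|\le2\sqrt{E/\mu}$. Eq. (4), applied at the level $E_0$, bounds the operator norm of $\operatorname{ad}_X$ with respect to $|\cdot|$ by $C\kappa\ell\sqrt{\kappa E/E_0}$. This is at most $1$ if $c'$ is small. Along a curve with trivialized velocity $v$,
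$$\dot X=\frac{\operatorname{ad}_X}{1-e^{-\operatorname{ad}_X}}\,v,$$
so $|\dot X|\le2|v|$. Hence $Z_k=X(\hat g_k)$ satisfies (12) with $\Lambda=2$ on every later window. Taking $m=2\lceil\sqrt\kappa\rceil$ and $\gamma=\sqrt\mu$ in (13) shows that each window removes a fixed fraction of the energy. ∎

## D More details about the lower bound

We use the dimension-free Whitney extension theorem of Wells [20]; see [4, Sec. 1 and Thm. 3.4].

> Let $f$ and $F$ be scalar- and vector-valued functions on a subset of a Euclidean space. Suppose that, for all $p,p'$ in the subset,
> $$|f(p)-f(p')-F(p')\cdot(p-p')|\le M|p-p'|^2,\qquad|F(p)-F(p')|\le M|p-p'|.\tag{14}$$
> Then $f$ extends to a function $V$ on the whole space, with $\nabla V=F$ on the subset and $\operatorname{Lip}(\nabla V)\le CM$.

**Proof of Thm. 10.** Multiplying $U$ by a constant only rescales $t,\gamma,h$ and $\xi$. So we may assume $\mu=c_1/n$ and $L=C_1n$, where $n$ is a large real number comparable to $\sqrt\kappa$. The absolute constants $c_1\le1\le C_1$ are fixed in Step 2. Let $\epsilon$ be a small absolute constant, and let $n$ be large depending on $\epsilon$. Put $h=0$ for the ODE. For scheme (1), $h\le n^{-1/2}$ is comparable to $\sqrt\mu$.

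If $\gamma\ge\epsilon^4/2$, take $U=\mu x^2/2$ on a line, or on an arc of a long circle, and start at rest at $x_0>0$. The speed never exceeds $\sqrt2\mu x_0/\gamma$. So $U\ge E_0/2$ up to time $c\gamma/\mu$, which is the claim in this range.

It remains to treat $\Gamma:=\gamma+h\le\epsilon^4$, and to reach time $cn/\Gamma$.

*Step 1: the group.* On $\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathbb C^m$, with the standard real inner product, define
$$[(x,y,z,q),(x',y',z',q')]=(0,0,xy'-x'y,0),\qquad gg'=g+g'+\tfrac12[g,g'].$$
Segments are affinely parametrized lines. Given numbers $x_i\in[-n,n]$, chosen in Step 3, put $d_i=x-x_i$ and replace $z_i$ by the linear coordinate $\zeta_i=z_i-x_iy_i/2$. The trivialized velocity is
$$\xi=(\dot x,\dot y,\xi_z,\dot q),\qquad\xi_{z,i}=\dot\zeta_i-\tfrac12d_i\dot y_i+\tfrac12y_i\dot x.\tag{15}$$
A trivialized gradient $G$ therefore corresponds to the coordinate differential $P$ with
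$$P_x=G_x+\tfrac12y\cdot G_z,\qquad P_{y,i}=G_{y,i}-\tfrac12d_iG_{z,i},\qquad P_\zeta=G_z,\qquad P_q=G_q.\tag{16}$$

*Step 2: a base potential.* Let $w_i=1+d_i^2/n$ and $\omega=\operatorname{diag}(1+j/m)_{j=1}^m$. Define
$$B=\frac{20x^2}n+\frac12\sum_iw_iy_i^2+n(|y|-1)_+^2+H+\frac{|\zeta|^2}{2n}+\frac12|\omega q|^2,$$
where
$$H=\max_{|\theta|\le1}\sum_i\Big(\theta_i\zeta_i-\frac{w_i\theta_i^2}2\Big)=\min_{\zeta'}\Big(\sum_i\frac{(\zeta_i-\zeta_i')^2}{2w_i}+|\zeta'|\Big).$$
The function $B$ is nonnegative, coercive and $\mathcal C^1$, and $B\ge n$ outside $D=\{|x|<n,\ |y|<2\}$. On $D$, the weights satisfy
$$1\le w_i\le5n,\qquad(\partial_xw_i)^2\le4w_i/n,\qquad\partial_x^2w_i=2/n .$$

Double primes below denote second derivatives along a line in $D$. The cross term of $(\frac12\sum w_iy_i^2)''$ is at most $\frac12\sum w_i\dot y_i^2+32\dot x^2/n$ in absolute value. The maximum formula shows that $H+x^2/(2n)$ is convex. By the minimum formula, $H$ is touched from above at each point by a smooth function with second derivative
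$$\sum_i\frac{(\dot\zeta_i-\theta_i\,\partial_xw_i\,\dot x)^2}{w_i}-\frac{|\theta|^2\dot x^2}n,\tag{17}$$
where $\theta$ is the maximizer. With $Q=\sum\dot\zeta_i^2/w_i$, the expression (17) lies between $Q/2-5\dot x^2/n$ and $2Q+8\dot x^2/n$. Adding the terms gives
$$\frac{\dot x^2+|\dot\zeta|^2}n+\frac12\sum_iw_i\dot y_i^2+|\dot q|^2\le B''\le C\Big(\frac{\dot x^2}n+n|\dot y|^2+Q+|\dot q|^2\Big).$$
By (15) and $d_i^2\le nw_i$, there are absolute $c_1,C_1$ such that
$$\frac{4c_1}n|\xi|^2\le B''\le\frac{C_1n}4|\xi|^2\qquad\text{on }D.\tag{18}$$

Next put $\eta_i=\zeta_i/\sqrt{w_i}$ and $\Theta=(x/\sqrt n,y,\eta,q)$. Where $|\eta|<1$, we have $H=|\eta|^2/2$ and $H''$ equals (17), so also $B''\ge Q/2$. Differentiating $\eta$ twice with the bounds on $w_i$ gives
$$|\dot\Theta|^2+|\ddot\Theta|\le C\big(\dot x^2/n+|\dot y|^2+Q+|\dot q|^2\big)\le CB''\qquad\text{on }D\cap\{|\eta|<1\}.\tag{19}$$

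*Step 3: the trajectory.* Set
$$x_0=\frac{\epsilon^2n}{40},\qquad v=\frac\Gamma{\epsilon^2},\qquad T=\frac{\epsilon x_0}v=\frac{\epsilon^5n}{40\Gamma}\ge1,\qquad x(t)=x_0-vt .$$
All curves are defined on $[-1,T+1]$.

Choose a smooth curve $Y$ with $|Y|=|\dot Y|=1$ and bounded derivatives, such that each coordinate is supported in an interval of bounded length. To build one, take a smooth bump $\psi$ supported on $[-2,2]$, with $\psi'>0$ on $(-2,0)$ and $\psi'<0$ on $(0,2)$. Normalize the vector $(\psi(t-i))_{i\in\mathbb Z}$ and reparametrize by arclength. This curve is regular and periodic up to a shift of the coordinates, so all its bounds are absolute.

Take $m\ge T+2$ large enough to hold the coordinates used on $[-1,T+1]$. Put $x_i=x(t_i)$ for some time $t_i$ in the support of $Y_i$, and $x_i=0$ for unused coordinates.

In every vector below, the $y$, $z$ and $\zeta$ components vanish except at the $O(1)$ indices with $|t-t_i|\le C$. At those indices, $|d_i|\le C$. Every $O(\cdot)$ has an absolute constant independent of $\epsilon$, and remains valid after any fixed number of $t$-derivatives.

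Let $a(t)$ be the affine function solving
$$(\tfrac12-\alpha)a=\frac x{x_0}-\frac{\gamma v}{\epsilon^2}+\frac{\gamma b}2,\qquad b:=\dot a-v,\tag{20}$$
with $\alpha=0$ for scheme (1). Then $a=O(1)$, and $b=O(\epsilon)$ is constant. Define $g(t)$ by $x(t)$ and
$$y=\epsilon Y,\qquad\zeta_i=(a+d_i/2)y_i,\qquad q_j=\varrho(t)\,m^{-1/2}e^{\mathrm i\omega_jt},$$
where $\varrho$ is chosen next. By (15), $\xi_z=a\dot y+by$. With $\bar\omega_p=\frac1m\sum_j\omega_j^p$, we get
$$|\xi|^2=s+\dot\varrho^2+\bar\omega_2\varrho^2,\qquad s:=v^2+\epsilon^2(1+a^2+b^2).$$
Choose $\varrho>0$ by
$$(\gamma\bar\omega_2+h\bar\omega_4)\varrho^2=\Gamma x/x_0-\gamma s.\tag{21}$$
Then $1/20\le\varrho^2\le2$ and $\dot\varrho=O(\epsilon/T)$.

The coordinate $q$ keeps different times apart:
$$|q(t)-q(t')|\ge c\min\{|t-t'|,1\}.\tag{22}$$
Indeed, with $\tau=|t-t'|$, the squared distance is at least $\frac{1}{10m}\sum_j(1-\cos\omega_j\tau)$. This is at least $c\tau^2$ for $\tau\le1$. For $1\le\tau\le m$, use
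$$\Big|\frac1m\sum_je^{\mathrm i\omega_j\tau}\Big|=\frac{|\sin(\tau/2)|}{m\sin(\tau/(2m))}\le\cos\tfrac14 .$$

*Step 4: the missing force is small.* The curve solves (3) if the gradient along it equals
$$G=-\dot\xi-\gamma\xi+\alpha\operatorname{ad}^*_\xi\xi,\qquad\operatorname{ad}^*_\xi\xi=(-\xi_z\cdot\dot y,\ -v\xi_z,\ 0,\ 0).$$
Let $P$ be given by (16), and put $F=P-dB(g(t))$.

Since $y\cdot\xi_z=b\epsilon^2$ is constant, $y\cdot\dot\xi_z=-a\epsilon^2$. Together with (20), this gives
$$P_x=(\tfrac12-\alpha)a\epsilon^2+\gamma v-\tfrac12\gamma b\epsilon^2=40x/n .$$
So the main force in the $x$ direction is balanced exactly, and $F_x=O(\epsilon/n)$. Also $F_y,F_\zeta=O(\epsilon)$, and $F_q=-\ddot q-\gamma\dot q-\omega^2q=O(\epsilon)$.

Put $R=\frac12|\xi|^2+B-20x^2/n=\bar\omega_2\varrho^2+O(\epsilon)$, which varies by $O(\epsilon)$ over the whole interval. From $P\cdot\dot g=\langle G,\xi\rangle$ and (21),
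$$F\cdot\dot g=-\dot R+\Gamma x/x_0-\gamma|\xi|^2=-\dot R-\gamma\dot\varrho^2+h\bar\omega_4\varrho^2 .$$
Therefore
$$f(t):=\int_0^t\big(F\cdot\dot g-h\bar\omega_4\varrho^2\big)=O(\epsilon).\tag{23}$$

For the ODE, set $\hat g=g$ and $F^h=F$. For scheme (1), define
$$\Delta(t)=h^{-1}\log\big(g(t-h)^{-1}g(t)\big),\qquad\xi^h(t)=\Delta(t)-\tfrac{h\beta}2[\Delta(t-h),\Delta(t)],$$
$$\hat g(t)=g(t)e^{h\beta\xi^h(t)},\qquad G^h(t)=h^{-1}\big(\beta\xi^h(t)-\xi^h(t+h)\big).$$
All brackets are central, so $\hat g(t)e^{-h^2G^h(t)}=g(t+h)$. Thus $(g(kh),\xi^h(kh))$ is an orbit of (1), provided that $\nabla U(\hat g(kh))=G^h(kh)$. Let $F^h$ be the differential corresponding to $G^h$ at $\hat g$, minus $dB(\hat g)$.

We have
$$h\Delta(t)=\int_{t-h}^t\xi+\frac12\iint_{t-h<t'<t''<t}[\xi(t'),\xi(t'')].$$
So $\xi^h(t)$ is the average of $\xi$ over $[t-h,t]$, up to $O(\epsilon h)$. Taylor expansion and $h,\gamma\le\epsilon$ give
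$$G^h=G+O(\epsilon h),\qquad\hat g=g+(0,0,0,h\dot q)+O(\epsilon h).$$
Hence $F^h=F-(0,0,0,h\omega^2\dot q)+O(\epsilon h)$. Since $|\omega\dot q|^2=\bar\omega_4\varrho^2+O(\epsilon)$ and $h\le n^{-1/2}$, we obtain, for both the ODE and the scheme,
$$F^h=O(\epsilon),\qquad F^h_x=O(\epsilon/\sqrt n),\qquad\dot f=F^h\cdot\dot{\hat g}+O(\epsilon h).\tag{24}$$

*Step 5: interpolation.* Let $p(t)=\Theta(\hat g(t))$, and let $\tilde F$ be the covector $F^h$ written in the coordinates $\Theta$. Its $y$ and $q$ components are unchanged. Its $\eta_i$ component is $\sqrt{w_i}F^h_{\zeta,i}$, and its first component is
$$\sqrt n\Big(F^h_x+\sum_iF^h_{\zeta,i}\,\zeta_i\frac{\partial_xw_i}{2w_i}\Big).$$
By (24), $\tilde F=O(\epsilon)$. Also $\dot p=O(1)$. The curve $p$ satisfies (22), since its $q$ component is $q+O(h)$.

Prescribe the value $f(t)$ and the gradient $\tilde F(t)$ at $p(t)$. Do this for all $t\in[0,T]$ if $h=0$, and for the multiples of $h$ in $[0,T]$ otherwise. Prescribe zero value and zero gradient at all points at distance at least $1/10$ from the curve.

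These data satisfy (14) with $M=C\epsilon$. For two times with $|t-t'|\le1$, Eq. (24) bounds the first expression in (14) by
$$C\epsilon\big(|t-t'|^2+h|t-t'|\big)\le2C\epsilon|t-t'|^2 .$$
The second is at most $C\epsilon|t-t'|$, and (22) applies. Every other pair either has zero data at both points or is at distance at least $c$. In the latter case the bounds $f,\tilde F=O(\epsilon)$ suffice.

Let $V$ be the extension, and set
$$U=B+V\circ\Theta .$$
We have $|V|,|\nabla V|,\operatorname{Lip}(\nabla V)\le C\epsilon$. Moreover $V$ vanishes near $q=0$ and wherever $|\eta|\ge1/2$. By (19), $B''/2\le U''\le2B''$ on $D$ for small $\epsilon$. By (18), Assumption 2 holds with $g_*=0$ and $u=n/2$, with a factor $2$ to spare in both $\mu$ and $L$.

The gradient of $U$ is locally Lipschitz on $D$ and takes the required values, so the prescribed curve is the trajectory. Its initial energy is $E_0=20x_0^2/n+O(1)<u/4$, of which $O(1)$ is kinetic. For $t\le T$,
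$$U(g(t))\ge20(1-\epsilon)^2x_0^2/n-1\ge\tfrac34E_0 .$$
This proves the nilpotent case.

*Step 6: compact groups.* Let $a_i,b_i,c_i$ be standard bases of the factors of $\mathfrak{su}(2)^m$, with $[a_i,b_i]=c_i$ and cyclic permutations. On $\mathsf{SU}(2)^m\times\mathbb T^{2m}$, declare the vectors
$$\sigma\sum_ia_i,\qquad\sigma b_i,\qquad\sigma^2c_i,\qquad\sigma^2a_j\ \ (j\ge2),$$
together with $\sigma$ times a fixed basis of the torus algebra, to be orthonormal.

As $\sigma\to0$, the structure constants converge to those of Step 1, with an additional abelian factor $\mathbb R^{m-1}$. Any fixed ball is an exponential chart for small $\sigma$, and on it the group law converges smoothly.

Add half the squared norm of the new coordinates to $U$, and flatten the result smoothly to a constant above the level $3n/4$. Transfer it to the compact group through the chart. On the bounded well, the metrics converge uniformly, and the coordinate acceleration of unit-speed segments tends to zero. The spare factor $2$ therefore gives Assumption 2 for small $\sigma$. Trajectories converge on $[0,T]$, so $U\ge E_0/2$ there. ∎

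## E More details about Half-Coriolis NAG

**Proof of Thm. 12.** In exponential coordinates, segments are straight lines. The pairs of points of $S$ whose connecting line segment lies in $S$ form an open and closed subset of $S\times S$, so $S$ is convex. Suppose inductively that $g_k\in S$ and $E_k\le E_0$. Then $f(v)=U(g_ke^v)$ is convex on the convex set $\{v:g_ke^v\in S\}$. By Lemma 3, this set contains the ball of radius $r=\sqrt{2E_k/L}$.

Let $p=h\beta\xi_k$, so that $|p|\le r/8$. The trivialized differential of the exponential at $v$ is $I-\frac12\operatorname{ad}_v$, and hence $G_k=\nabla f(2p)$. Define
$$\varphi(v)=f(v)-f(2p)-\langle G_k,v-2p\rangle\ge0,\qquad D_k=\varphi(0).$$
Smoothness along segments gives $D_k\le2L|p|^2$, and
$$\varphi(v)\le D_k+\langle\nabla\varphi(0),v\rangle+\tfrac L2|v|^2\qquad\text{for }|v|\le r .$$
Test this at the vector of length $\sqrt{2D_k/L}$ opposite to $\nabla\varphi(0)$. We get $|\nabla\varphi(0)|\le\sqrt{2LD_k}$. This also holds when $D_k=0$, since $0$ then minimizes $\varphi$. Therefore
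$$\varphi(v)\le\big(\sqrt{D_k}+\sqrt{L/2}\,|v|\big)^2\quad\text{for }|v|\le r,\qquad|G_k|\le\tfrac54Lr.\tag{25}$$

Skew-adjointness in (2) gives $|\xi_{k+1}|^2=\langle q_k,\xi_{k+1}\rangle$. Thus $h|\xi_{k+1}|\le h|q_k|\le r/4$, and $b=h\xi_{k+1}-p$ satisfies $|2b|\le r$. By convexity, $\varphi(2p)=0$ and (25),
$$\varphi(p+b)\le\tfrac12\varphi(2b)\le\tfrac23D_k+4L|b|^2 .$$
Since $4Lh^2\le1/2$, this yields
$$U(g_{k+1})\le U(g_k)+h\langle G_k,\xi_{k+1}\rangle-\tfrac13D_k+\tfrac12|\xi_{k+1}-\beta\xi_k|^2 .$$
Substituting $h\langle G_k,\xi_{k+1}\rangle=\beta\langle\xi_k,\xi_{k+1}\rangle-|\xi_{k+1}|^2$ gives
$$E_{k+1}\le E_k-\tfrac{\gamma h}2|\xi_k|^2-\tfrac13D_k,\tag{26}$$
which closes the induction.

Next let $X_k=X(g_k)$ and $J_k=\langle\xi_k,X_k\rangle$. The group law gives $X_{k+1}=X_k+h\xi_{k+1}+\frac h2[X_k,\xi_{k+1}]$. The half Coriolis term cancels this bracket:
$$J_{k+1}=\big\langle q_k,\ X_{k+1}+\tfrac h2[\xi_{k+1},X_{k+1}]\big\rangle=\beta J_k-h\langle G_k,X_k\rangle+h|\xi_{k+1}|^2 .$$
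The inequality $\varphi(-X_k)\ge0$ says that $\langle G_k,X_k\rangle\ge U(g_k)-D_k$. With $\gamma=\sqrt\mu$, Lemma 3 gives $\gamma|J_k|\le\frac12U(g_k)+|\xi_k|^2\le2E_k$. Hence
$$J_{k+1}-J_k\le h\big(-\tfrac12U(g_k)+|\xi_k|^2+|\xi_{k+1}|^2+D_k\big).$$
Sum over $k\ge k_0$ and use (26) to obtain
$$\sum_{k\ge k_0}E_k\le\frac{CE_{k_0}}{\gamma h}\le C\sqrt\kappa\,E_{k_0}.$$
Since $E_k$ is nonincreasing, it halves within every $C\sqrt\kappa$ steps. ∎
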